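# Coalitions and no-gap optimality conditions for decentralized stochastic control of the drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonconvex stochastic control problems in which several controllers act on the drift, each using its own linear observations of a signal corrupted by Brownian noise. A *coalition* is a set of decisions that have a scalar observation in common. We assume smooth data, either a Lipschitz cost or affine dynamics, polyhedral control constraints, and a regularity property of the information, which holds for partial, delayed, decentralized and finite memory observation of finitely many channels. At any stationary control, the local quadratic growth constant in $L^2$ is then the minimum of three numbers. They measure Pontryagin's principle, the second order condition on the critical cone, and global optimality within each coalition. No Legendre property is required. For bounded data and compact control sets, the result extends to noisy observations of the controlled state. For teams with perfect recall of fixed channels, we also determine when the second variation is a Legendre form.

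**Key-words:** Stochastic optimal control, information constraints, quadratic growth, no-gap conditions, Legendre forms, hypercontractivity.

## 1 Introduction

A team of $N$ controllers chooses $u=(u^1,\dots,u^N)$ in the stochastic differential equation (SDE)

$$
dy(t)=f(t,y(t),u(t))\,dt+\sigma(t,y(t))\,dW(t),\qquad y(0)=y_0, \tag{1}
$$

and pays the common cost

$$
J(u):=\mathbb E\Big(\int_0^T\ell(t,y(t),u(t))\,dt+\phi(y(T))\Big). \tag{2}
$$

The data may be random and $\sigma$ may be degenerate. The value $u^i(t)$ must lie in a closed set $U^i$. It may depend only on the integrals $\int h\cdot dY$ of an observation process $Y$, where $h$ ranges over a prescribed subspace $\mathsf H_{t,i}$ of $L^2([0,T];\mathbb R^d)$. Writing $\mathcal U$ for the set of such controls, we ask which of them solve

$$
\operatorname{Min}\ J(u)\quad\text{s.t. } u\in\mathcal U \tag{$\mathcal{SP}$}
$$

locally in $L^2$, with quadratic growth.

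For deterministic problems, quadratic growth is characterized by a strengthened Pontryagin principle and a second order condition on the critical cone; see Milyutin and Osmolovskii [11] and Bonnans and Osmolovskii [2]. The stochastic second order theory was started by Bonnans and Silva [3], who allowed nonlocal convex constraints. Their sufficient conditions concern $L^\infty$ neighborhoods and, in the constrained case, require the second variation to be a Legendre form. They showed by examples that the compactness which yields this property in the deterministic case is lost. Later necessary and sufficient conditions, such as those of [7, 10], concern a single controller with full information.

For teams, the variational approach of Radner [16] was extended to diffusions by Charalambous and Ahmed [4, 5]. It gives first order conditions, which are sufficient under convexity. Dynamic programming based on common information [13] is a global alternative in discrete time. We know of no condition that is both necessary and sufficient for quadratic growth in nonconvex problems with decentralized information.

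The condition that has to be added comes from a simple observation. A deviation is small in $L^2$ when it is brief, when its amplitude is small, or when it is *rare*. Decisions that share an observation can use it to make any joint deviation as rare as they wish. Accordingly, we call $\{(t,i)\,;\,h\in\mathsf H_{t,i}\}$, for $h\neq0$, a *coalition*. Our main result, theorem 11, states that under assumptions (H1)–(H3) below, for polyhedral $U^i$ and any stationary $\bar u$,

$$
\liminf_{u\to\bar u,\ u\in\mathcal U\setminus\{\bar u\}}\frac{J(u)-J(\bar u)}{\|u-\bar u\|_2^2}=\min\{\alpha_H,\alpha_S,\alpha_2\}. \tag{3}
$$

Here $\alpha_H$ is the growth constant of the Hamiltonian, $\alpha_2$ is that of the second order term on the critical cone, and $\alpha_S$ is that of $J$ for deviations, of any size, by a single coalition.

With deterministic controls all coalitions are empty, and (3) takes the classical form. With full information every local solution is global. In between, if each controller remembers its own scalar channel and no two channels are perfectly correlated, then $\alpha_S$ involves only unilateral deviations. If a single controller remembers only the increments of $Y$ over the last $\delta$ units of time, it involves only deviations lasting at most $\delta$.

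The hard inequality in (3) is the lower bound. We must show that correlated or overlapping information allows no coordination on rare events beyond that of coalitions. For two observers, obstructions of this kind go back to Witsenhausen [17] and to Ahlswede and Gács [1]. We need a version for a continuum of decisions that also identifies the coalition involved. Proposition 5 provides it: each decision computes a label from its own information, and Gaussian hypercontractivity forces the labels of interacting decisions to agree, up to a small error. The separation of small and large deviations in the last step follows [2].

We also answer the question on Legendre forms raised in [3, section 4.3], for controlled drift and perfect recall of fixed channels (theorem 14). Unlike [3], we do not allow $\sigma$ to depend on $u$. Remark 2 shows that (3) is false without this restriction.

Section 2 contains the assumptions and section 3 the estimates. Formula (3) is proved in section 4 when $Y$ is unaffected by the control, and in section 5, for bounded data and compact $U^i$, when $Y$ is a noisy observation of the state. Technical proofs are collected in the appendix.

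## 2 Notations, assumptions and information structures

Let $Y$ be the coordinate process on the $d$-dimensional Wiener space $(\Omega,\mathcal F,\mathbb Q)$, with augmented filtration $\mathbb F=(\mathcal F_t)_{t\le T}$. Given a bounded adapted process $b$, let $L$ be the stochastic exponential of $\int b\cdot dY$, and set
$$
\mathbb P:=L(T)\,\mathbb Q,\qquad W(t):=Y(t)-\int_0^tb(s)\,ds .
$$
Under $\mathbb P$, the process $W$ is a Brownian motion with the martingale representation property in $\mathbb F$. The setting of [3] corresponds to $b=0$. Since $L(T)$ and its inverse have moments of all orders, for each $\kappa\in(0,1)$ and all events $E$,

$$
\mathbb P(E)\le C_\kappa\,\mathbb Q(E)^{1-\kappa},\qquad \mathbb Q(E)\le C_\kappa\,\mathbb P(E)^{1-\kappa}. \tag{4}
$$

Expectations and norms refer to $\mathbb P$ unless otherwise stated. We write $L^2_{\mathcal F}$ for the space of adapted square integrable processes, $\|\cdot\|_2$ for its norm, and
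$$
\|v\|_{2,1}^2:=\mathbb E\Big[\Big(\int_0^T|v|\,dt\Big)^2\Big],\qquad \mu(v):=(dt\otimes\mathbb P)\{v\ne0\}.
$$

The maps $f,\sigma,\ell$ are progressively measurable and $\phi$ is $\mathcal F_T$-measurable. All bounds below are uniform in $(t,\omega)$.

**(H1) [Smoothness]** In the variables $(y,u)$, the maps $f,\sigma$ are $C^3$ with bounded first derivatives, and $\ell,\phi$ are $C^2$. All four maps have bounded Lipschitz second derivatives, and bounded values and first derivatives at the origin. The map $\sigma$ does not depend on $u$.

**(H2) [Growth]** Either $\ell$ and $\phi$ have bounded first derivatives, or $f$ and $\sigma$ are affine.

These are the assumptions (H1)–(H3) of [3] in the case $\sigma_u\equiv0$. The state associated with $u$ is denoted by $y_u$.

A *decision* is a pair $a=(t,i)\in\mathbb A:=[0,T]\times\{1,\dots,N\}$, and we write $v(a):=v^i(t)$. The product of the Lebesgue and counting measures of $S\subseteq\mathbb A$ is denoted by $|S|$. For a closed subspace $\mathsf K$ of $L^2([0,T];\mathbb R^d)$, let $\Pi_{\mathsf K}$ be the orthogonal projection onto $\mathsf K$, and let $\mathcal G(\mathsf K)$ be the completed $\sigma$-field generated by $Y(h):=\int_0^Th\cdot dY$, $h\in\mathsf K$.

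An *information structure* is a family of closed subspaces $\mathsf H_a$ such that the elements of $\mathsf H_{t,i}$ vanish after time $t$ and $a\mapsto\Pi_{\mathsf H_a}h$ is Borel for each $h$. Set $\mathcal G_a:=\mathcal G(\mathsf H_a)$. Given nonempty closed sets $U^i\subseteq\mathbb R^{m_i}$, define
$$
\mathcal V:=\{v\in L^2_{\mathcal F}\ ;\ v(a)\text{ is }\mathcal G_a\text{-measurable for a.a. }a\},\qquad
\mathcal U:=\{u\in\mathcal V\ ;\ u^i\in U^i\text{ a.e., for all }i\}.
$$

A *piece* of $v\in\mathcal V$ is a process $v\mathbf 1_E$, where $E\subseteq\mathbb A\times\Omega$ is measurable and its section at $a$ belongs to $\mathcal G_a$ for a.a. $a$. A *coalition* is a set
$$
S(h):=\{a\in\mathbb A\ ;\ h\in\mathsf H_a\},\qquad h\ne0 .
$$
We say that $v$ is *carried* by $S\subseteq\mathbb A$ if $v(a)=0$ for a.a. $a\notin S$.

For two closed subspaces let
$$
\rho(\mathsf K,\mathsf L):=\|\Pi_{\mathsf K}\Pi_{\mathsf L}-\Pi_{\mathsf K\cap\mathsf L}\|.
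$$
This is the largest correlation that remains once their common part is removed. By compactness, it is less than one whenever $\Pi_{\mathsf K}\Pi_{\mathsf L}$ has finite rank.

**(H3) [Regular information]** For each $\varepsilon>0$ there are a Borel partition $A_1,\dots,A_r$ of $\mathbb A$ and closed subspaces $\mathsf K_1,\dots,\mathsf K_r$ such that:

(i) $\mathsf H_a\subseteq\mathsf K_j$ for $a\in A_j$, and $\rho(\mathsf K_j,\mathsf H_a)<1$ for all $j$ and all $a\in\mathbb A$.

(ii) Call a nonempty set $B\subseteq\{1,\dots,r\}$ *linked* if $\|\sum_{j\in B}\Pi_{\mathsf K_j}\|=\operatorname{card}B$. For each linked $B$ there is a coalition $S$ with $|\bigcup_{j\in B}A_j\setminus S|\le\varepsilon$.

Thus the information can be enlarged to a finite structure without enlarging the coalitions much.

**Example 1** (Windows). Let $\xi_1,\dots,\xi_{n_0}\in\mathbb R^d$ be arbitrary. The decision $a=(t,i)$ observes the increments of each channel $\xi_l\cdot Y$ on an interval $I_{a,l}\subseteq[0,t]$, possibly of length zero, whose endpoints are Borel functions of $a$. This covers deterministic controls, full and partial information, correlated private channels, delays, delayed sharing and finite memory. The case

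$$
\mathsf H_{t,i}=L^2([0,t];E_i),\qquad E_i\text{ a subspace of }\mathbb R^d, \tag{5}
$$

is that of *perfect recall of fixed channels*.

**Example 2** (Sampling). The map $a\mapsto\mathsf H_a$ takes finitely many values, all finite dimensional.

**Example 3** (Memoryless use of a filter). The decision $(t,i)$ observes only $\mathsf C_iZ(t)$, where $dZ=\mathsf AZ\,dt+\mathsf B\,dY$, $Z(0)=0$, and the matrices are constant.

**Lemma 1.** *Examples 1, 2 and 3 satisfy (H3).*

*Proof.* See the appendix. □

## 3 Estimates for the cost function and for rare deviations

Fix $\bar u\in\mathcal U$, with state $\bar y$, and set
$$
\mathcal D:=\mathcal U-\bar u,\qquad\Delta(v):=J(\bar u+v)-J(\bar u).
$$
Every piece of an element of $\mathcal D$ belongs to $\mathcal D$.

### 3.1 Expansions of the cost

Let $H:=\ell+p\cdot f+\sum_lq^l\cdot\sigma^l$, and let $(\bar p,\bar q)$ solve the adjoint equation
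$$
d\bar p=-H_y(t,\bar y,\bar u,\bar p,\bar q)^\top dt+\bar q\,dW,\qquad\bar p(T)=\phi_y(\bar y(T))^\top .
$$
Derivatives written without arguments are evaluated along $(\bar y,\bar u,\bar p,\bar q)$. Let $y_1$ solve $dy_1=(f_yy_1+f_uv)\,dt+\sigma_yy_1\,dW$ with $y_1(0)=0$. Define

$$
\begin{aligned}
\Delta_H(v)&:=\mathbb E\int_0^T\big[H(t,\bar y,\bar u+v,\bar p,\bar q)-H(t,\bar y,\bar u,\bar p,\bar q)\big]dt,\\
\Upsilon_1(v)&:=\mathbb E\int_0^TH_uv\,dt,\\
\Upsilon_2(v)&:=\mathbb E\Big(\int_0^TH_{(y,u)^2}(y_1,v)^2dt+\phi_{yy}\,y_1(T)^2\Big),
\end{aligned}
$$

the last one for bounded $v$. The next result is contained in [3, corollary 14]. Its proof uses the form of the filtration only to solve the adjoint equation, so it applies here.

**Proposition 2.** *Under (H1) and (H2), $\Upsilon_2$ extends to a continuous quadratic form on $L^2_{\mathcal F}$, and, as $\|v\|_\infty\to0$,*

$$
\Delta(v)=\Upsilon_1(v)+\tfrac12\Upsilon_2(v)+O(\|v\|_\infty^3). \tag{6}
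$$

For deviations of large amplitude we use the *interaction*
$$
\mathcal I(v,w):=\mathbb E\Big(\int_0^T|v||w|\,dt+\int_0^T|v|\,dt\int_0^T|w|\,dt\Big).
$$
It is subadditive in each argument and at most $(1+T)\|v\|_2\|w\|_2$.

**Lemma 3.** *Under (H1) and (H2), there is $C$ such that for all $v,w\in L^2_{\mathcal F}$,*

$$
|\Delta(v+w)-\Delta(v)-\Delta(w)|\le C\big(\mathcal I(v,w)\,\|v\|_2\|w\|_2\big)^{1/2}, \tag{7}
$$

$$
|\Delta(v)-\Delta_H(v)|\le C\|v\|_{2,1}^2. \tag{8}
$$

*Proof.* See the appendix. □

In particular, $\Delta$ is continuous on $L^2_{\mathcal F}$.

### 3.2 Decomposition of rare deviations

We use the Gaussian Brascamp–Lieb inequality in the form of [6, theorem 1(i)]. If $(X_1,\dots,X_r)$ is a centered Gaussian vector whose block covariance matrix satisfies $\Sigma\le\operatorname{diag}(p_j\Sigma_{jj})$, then
$$
\mathbb E\prod_j\varphi_j(X_j)\le\prod_j\big(\mathbb E\,\varphi_j(X_j)^{p_j}\big)^{1/p_j}
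$$
for all nonnegative measurable $\varphi_j$.

**Lemma 4.** (i) *If $p>0$, $p\ge\|\sum_j\Pi_{\mathsf K_j}\|$ and $F_j\in\mathcal G(\mathsf K_j)$, then $\mathbb Q(\bigcap_jF_j)\le\prod_j\mathbb Q(F_j)^{1/p}$.*

(ii) *If $\rho(\mathsf K,\mathsf L)\le\rho_0$, $F\in\mathcal G(\mathsf K)$, $F'\in\mathcal G(\mathsf L)$ and $\mathcal G_0:=\mathcal G(\mathsf K\cap\mathsf L)$, then*
$$
\mathbb Q(F\cap F'\mid\mathcal G_0)\le\big(\mathbb Q(F\mid\mathcal G_0)\,\mathbb Q(F'\mid\mathcal G_0)\big)^{1/(1+\rho_0)}.
$$

*Proof.* (i) If $p<1$, all the spaces are zero and the claim is trivial. Otherwise, approximate each $F_j$ by events depending on finitely many orthonormal vectors of $\mathsf K_j$. The Gram matrix of all these vectors has norm at most $\|\sum_j\Pi_{\mathsf K_j}\|$, so the quoted inequality applies with $p_j=p$.

(ii) Let $\mathsf K'$ and $\mathsf L'$ be the orthogonal complements of $\mathsf K\cap\mathsf L$ in $\mathsf K$ and $\mathsf L$. The corresponding Gaussian variables are jointly independent of $\mathcal G_0$, and $\|\Pi_{\mathsf K'}+\Pi_{\mathsf L'}\|\le1+\|\Pi_{\mathsf K'}\Pi_{\mathsf L'}\|\le1+\rho_0$. Apply (i) conditionally on $\mathcal G_0$. □

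The next proposition is the central step of the paper.

**Proposition 5.** *Let $(A_j,\mathsf K_j)_{j\le r}$ satisfy (H3)(i), and let $\rho_0<1$ and $\delta>0$. There is $\eta>0$ with the following property. Suppose that $v\in\mathcal V$ satisfies $\mathbb P(v(a)\ne0)\le\eta$ for a.a. $a$, and is carried by $\{a\,;\,\max_j\rho(\mathsf K_j,\mathsf H_a)\le\rho_0\}$. Then*
$$
v=v_0+\sum_{B\text{ linked}}v_B,
$$
*where the summands are pieces of $v$ with disjoint supports, $v_B$ is carried by $\bigcup_{j\in B}A_j$, and*
$$
\|v_0\|_2^2\le\delta\|v\|_2^2,\qquad\mathcal I(v_B,v_{B'})\le\delta\|v\|_2^2\quad\text{for }B\ne B'.
$$

*Proof.* Choose $\theta\in(0,1]$ such that $(1+\theta)(1+\rho_0)\le2$ and such that $(1+\theta)\|\sum_{j\in B}\Pi_{\mathsf K_j}\|\le\operatorname{card}B$ for every nonempty $B$ that is not linked. Fix an integer $l^*\ge3r/\delta$ and set
$$
\gamma_l:=(\theta/8)^l\quad(0\le l\le l^*),\qquad\kappa:=\gamma_{l^*}/6 .
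$$
We use (4) with this $\kappa$. No constant below depends on $v$ or on the decisions. An integer $k_0\ge1$ will be chosen at the end.

*Step 1: labels.* Let $m(a):=(\mathbb E|v(a)|^2)^{1/2}$ and $x(a):=|v(a)|/m(a)$, with $0/0=0$. For $k\ge1$ set
$$
F_{a,k}:=\{2^k\le x(a)<2^{k+1}\},\qquad\pi_{a,k,j}:=\mathbb Q\big(F_{a,k}\mid\mathcal G(\mathsf K_j\cap\mathsf H_a)\big).
$$
These conditional probabilities have jointly measurable versions. Indeed, $\Pi_{\mathsf K_j\cap\mathsf H_a}$ is the strong limit of the powers of $\Pi_{\mathsf K_j}\Pi_{\mathsf H_a}$, and conditioning acts on each Wiener chaos by a tensor power of this projection.

On $F_{a,k}$ define
$$
e_j(a):=-k^{-1}\log_2\pi_{a,k,j}.
$$
This quantity is $\mathcal G_a$-measurable. It is small when the information that $a$ shares with $\mathsf K_j$ accounts for almost all the rarity of $F_{a,k}$.

For $1\le l\le l^*$, let $O_l\subseteq\mathbb A\times\Omega$ be the set where $x(a)\ge2$ and $e_j(a)\in(\gamma_l,\gamma_{l-1}]$ for some $j$. A point belongs to at most $r$ of these sets. Hence we may fix $l$ such that

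$$
\|v\mathbf 1_{O_l}\|_2^2\le\tfrac\delta3\|v\|_2^2. \tag{9}
$$

Put $\gamma:=\gamma_l$. At each point outside $O_l$ where $x(a)\ge2^{k_0}$, define the *label*
$$
\Lambda(a):=\{j\ ;\ e_j(a)\le\gamma\}.
$$
For $j\notin\Lambda(a)$ we then have $e_j(a)>8\gamma/\theta$. If $a\in A_j$, then $\pi_{a,k,j}=\mathbf 1_{F_{a,k}}$, and so $j\in\Lambda(a)$. Therefore $v_B:=v\mathbf 1_{\{\Lambda=B\}}$ is a piece of $v$ carried by $\bigcup_{j\in B}A_j$. Let $v_0$ be what remains of $v$ after subtracting $v_B$ for all linked $B$.

Set $G_{a,k,j}:=\{\pi_{a,k,j}\ge2^{-\gamma k}\}$, an event of $\mathcal G(\mathsf K_j)$. Since $\mathbb P(F_{a,k})\le4^{-k}$, estimate (4) and Markov's inequality give

$$
\mathbb Q(F_{a,k})\le C2^{-2(1-\kappa)k},\qquad\mathbb Q(G_{a,k,j})\le C2^{\gamma k-2(1-\kappa)k}. \tag{10}
$$

*Step 2: labels that are not linked are negligible.* For such a label $B$, the event $F_{a,k}\cap\{\Lambda(a)=B\}$ is contained in $\bigcap_{j\in B}G_{a,k,j}$. Apply lemma 4(i) with $p=\operatorname{card}B/(1+\theta)$, then (10) and (4). The $\mathbb P$-probability of this event is at most
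$$
C2^{-(1-\kappa)(1+\theta)(2-2\kappa-\gamma)k}\le C2^{-(2+\theta)k},
$$
because $\gamma\le\theta/8$ and $\kappa\le\theta/48$. Summing over $k\ge k_0$ and over $B$,

$$
\mathbb E\big(x(a)^2\,\mathbf 1_{\{\Lambda(a)\text{ is defined and not linked}\}}\big)\le C2^{-\theta k_0}. \tag{11}
$$

*Step 3: interacting decisions agree.* Fix $a,a',j$ and $k,k'\ge k_0$. Let $E$ be the part of $F_{a,k}\cap F_{a',k'}$ on which both labels are defined and $j\in\Lambda(a)\setminus\Lambda(a')$.

If $k>2k'$, the bound $\mathbb P(E)\le4^{-k}$ gives
$$
\mathbb E\big(x(a)x(a')\mathbf 1_E\big)\le2^{k'-k+2}.
$$

Suppose that $k\le2k'$. We may assume $\rho(\mathsf K_j,\mathsf H_{a'})\le\rho_0$, since otherwise $E$ is negligible. Write $G:=G_{a,k,j}$, $\pi':=\pi_{a',k',j}$ and $\mathcal G_0:=\mathcal G(\mathsf K_j\cap\mathsf H_{a'})$. Then
$$
E\subseteq G\cap F_{a',k'}\cap\{\pi'<2^{-8\gamma k'/\theta}\},
$$
and the last event belongs to $\mathcal G_0$. By lemma 4(ii), the Cauchy–Schwarz inequality and (10),

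$$
\begin{aligned}
\mathbb Q(E)&\le\mathbb E_{\mathbb Q}\Big[\big(\mathbb Q(G\mid\mathcal G_0)\,\pi'\big)^{(1+\theta)/2}\,\mathbf 1_{\{\pi'<2^{-8\gamma k'/\theta}\}}\Big]\\
&\le2^{-4\gamma k'}\,\mathbb Q(G)^{1/2}\,\mathbb Q(F_{a',k'})^{1/2}\\
&\le C2^{-3\gamma k'-(1-\kappa)(k+k')}.
\end{aligned}
$$

Since $k+k'\le3k'$ and $6\kappa\le\gamma$, estimate (4) yields $\mathbb P(E)\le C2^{-k-k'-\gamma k'}$. Thus $\mathbb E(x(a)x(a')\mathbf 1_E)\le C2^{-\gamma k'}$.

Sum over $j,k,k'$, and then exchange the roles of $a$ and $a'$. For $B\ne B'$, and for all $a,a'$ outside a fixed null set of decisions, we obtain
$$
\mathbb E\big(|v_B(a)||v_{B'}(a')|\big)\le s(k_0)\,m(a)m(a'),\qquad s(k_0):=C\sum_{k'\ge k_0}k'\,2^{-\gamma_{l^*}k'}.
$$
Integration gives $\mathcal I(v_B,v_{B'})\le N(1+T)\,s(k_0)\|v\|_2^2$.

*Step 4: choice of the constants.* Take $k_0$ so large that $N(1+T)s(k_0)\le\delta$ and the right hand side of (11) is at most $\delta/3$. Then take $\eta:=4^{-k_0}\delta/3$, so that $\mathbb E(x(a)^2\mathbf 1_{\{x(a)<2^{k_0}\}})\le\delta/3$. Together with (9) and (11), this gives $\|v_0\|_2^2\le\delta\|v\|_2^2$. □

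We state the consequence for a general functional, since it will also be applied to $\Upsilon_2$.

**Proposition 6.** *Assume (H3). Let $\mathcal C\subseteq\mathcal V$ contain the pieces of its elements, and let $\lambda\in\mathbb R$. Suppose that $\Psi:\mathcal C\to\mathbb R$ satisfies:*

(a) *estimate (7), with $\Psi$ in place of $\Delta$, whenever $v,w,v+w\in\mathcal C$;*

(b) *$\Psi(v)\ge\lambda\|v\|_2^2-C\|v\|_{2,1}^2$ for all $v\in\mathcal C$;*

(c) *$\Psi(v)\ge\lambda\|v\|_2^2$ for all $v\in\mathcal C$ carried by a coalition.*

*Then for each $\lambda'<\lambda$ we have $\Psi(v)\ge\lambda'\|v\|_2^2$ for all $v\in\mathcal C$ with $\mu(v)$ small enough.*

*Proof.* The functional $\|\cdot\|_2^2$ satisfies (a), so we may suppose $\lambda=0$.

Let $X\subseteq[0,T]$ have measure at most $\varepsilon\le1$. For $w\in\mathcal C$ we have $\mathcal I(w\mathbf 1_X,w\mathbf 1_{X^c})\le\sqrt{\varepsilon T}\,\|w\|_2^2$ and $\|w\mathbf 1_X\|_{2,1}^2\le\varepsilon\|w\|_2^2$. By (a) and (b),

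$$
\Psi(w)\ge\Psi(w\mathbf 1_{X^c})-C_0\varepsilon^{1/4}\|w\|_2^2, \tag{12}
$$

where $C_0$ does not depend on $\varepsilon$.

Fix $\varepsilon$ and the corresponding objects in (H3). Choose $\rho_0<1$ such that the times at which $\max_{i,j}\rho(\mathsf K_j,\mathsf H_{t,i})>\rho_0$ have measure at most $\varepsilon/2$. Given $\delta\in(0,1)$, take $\eta$ from proposition 5. If $\mu(v)\le\varepsilon\eta/2$, the times at which $\mathbb P(v(t)\ne0)>\eta$ also have measure at most $\varepsilon/2$. Let $w$ be obtained by setting $v$ to zero on these two sets of times.

Proposition 5 decomposes $w$. Repeated use of (a), together with (b) for $w_0$, gives
$$
\Psi(w)\ge\sum_{B\text{ linked}}\Psi(w_B)-C_r\delta^{1/4}\|w\|_2^2,
$$
where $C_r$ depends on $r$ but not on $\delta$. By (H3)(ii), each $w_B$ is carried by a coalition after deletion of a set of times of measure at most $\varepsilon$. Hence (12) and (c) give $\Psi(w_B)\ge-C_0\varepsilon^{1/4}\|w_B\|_2^2$. The supports are disjoint, so applying (12) once more, to $v$, we get
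$$
\Psi(v)\ge-\big(2C_0\varepsilon^{1/4}+C_r\delta^{1/4}\big)\|v\|_2^2 .
$$
It remains to choose first $\varepsilon$ and then $\delta$. □

To separate small from large values we use a variant of the splitting lemma of Kadec and Pełczyński [8]. For $w\in\mathcal V$ let $w^{[M]}(a):=w(a)\mathbf 1_{\{|w(a)|\le M\}}$. Note that $\mu(w-w^{[M]})\le M^{-2}\|w\|_2^2$.

**Lemma 7.** *Every bounded sequence in $\mathcal V$ has a subsequence $(w_n)$ such that, $M$ running over the integers,*
$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \mathcal I\big(w_n^{[M]},\,w_n-w_n^{[M]}\big)=0 .
$$
*If moreover $w_n\rightharpoonup0$, the weak limit points of $(w_n^{[M]})_n$ tend to zero in norm as $M\to\infty$.*

*Proof.* Extract a subsequence such that $c_M:=\lim_n\|w_n^{[M]}\|_2^2$ exists for each $M$, and let $c:=\sup_Mc_M$. Choose $M_n\to\infty$ so slowly that $\|w_n^{[M_n]}\|_2^2\to c$. Then $\|w_n^{[M_n]}-w_n^{[M]}\|_2^2\to c-c_M$, while $w_n-w_n^{[M_n]}$ tends to zero in $L^1$ and hence weakly in $L^2$. Both quantities in the statement are therefore $O(\sqrt{c-c_M})$. □

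## 4 Optimality conditions: The case of exogenous observations

With the convention $\inf\emptyset=+\infty$, define
$$
\alpha_H:=\inf_{v\in\mathcal D\setminus\{0\}}\frac{\Delta_H(v)}{\|v\|_2^2},\qquad
\alpha_S:=\inf\Big\{\frac{\Delta(v)}{\|v\|_2^2}\ ;\ v\in\mathcal D\setminus\{0\}\text{ carried by a coalition}\Big\}.
$$
The inequality $\alpha_H\ge0$ is Pontryagin's principle in integral form, with all controllers allowed to deviate simultaneously.

When the $U^i$ are convex polyhedra, we call $\bar u$ *stationary* if $\Upsilon_1\ge0$ on $\mathcal D$. Let $\mathcal T(a)$ be the tangent cone to $U^i$ at $\bar u(a)$, and set
$$
C(\bar u):=\{v\in\mathcal V\ ;\ v(a)\in\mathcal T(a)\text{ a.e.},\ \Upsilon_1(v)=0\},\qquad
\alpha_2:=\inf_{v\in C(\bar u)\setminus\{0\}}\frac{\Upsilon_2(v)}{2\|v\|_2^2}.
$$
Let $g\in\mathcal V$ represent $\Upsilon_1$ on $\mathcal V$. Test stationarity with the deviations $(x-\bar u(a))\mathbf 1_{\{g(a)\cdot(x-\bar u(a))<0\}}$ of controller $i$, for $x$ in a countable dense subset of $U^i$. This gives

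$$
g(a)\cdot x\ge0\quad\text{for all }x\in\mathcal T(a),\text{ a.e.} \tag{13}
$$

We denote the left hand side of (3) by $\alpha$. Local solutions are understood in $L^2_{\mathcal F}$, and *quadratic growth* means $\alpha>0$.

### 4.1 Necessary conditions

**Lemma 8.** *Assume (H1), (H2), and let $v\in\mathcal D\setminus\{0\}$. There are nonzero pieces $v_n$ of $v$ with $\|v_n\|_2+\mu(v_n)\to0$ and*
$$
\limsup_n\frac{\Delta(v_n)}{\|v_n\|_2^2}\le\frac{\Delta_H(v)}{\|v\|_2^2}.
$$
*If $v$ is carried by a coalition, the same statement holds with $\Delta(v)$ in place of $\Delta_H(v)$.*

*Proof.* Divide $[0,T]$ into $n$ equal intervals. Both $\Delta_H$ and $\|\cdot\|_2^2$ are additive over the resulting pieces. So one nonzero piece satisfies $\Delta_H(v_n)/\|v_n\|_2^2\le\Delta_H(v)/\|v\|_2^2$. By (8), $|\Delta(v_n)-\Delta_H(v_n)|\le CTn^{-1}\|v_n\|_2^2$. This proves the first claim.

Now let $v$ be carried by $S(h)$, and let $\tau$ be the right endpoint of the essential support of $h$. Then $v=0$ before $\tau$, and $Y(h)$ is $\mathcal F_\tau$-measurable with an atomless law. Partition $\Omega$ into events $E_1,\dots,E_n\in\sigma(Y(h))$ of probability $1/n$. Each $v\mathbf 1_{E_j}$ is a piece of $v$. By pathwise uniqueness, the state associated with $\bar u+v\mathbf 1_{E_j}$ equals $y_{\bar u+v}$ on $E_j$ and $\bar y$ elsewhere. Hence $\Delta(v)=\sum_j\Delta(v\mathbf 1_{E_j})$, and we select a piece as before. □

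Switching between controls on an early event is a familiar device under full information; see for instance [15].

**Proposition 9.** *Under (H1) and (H2), $\alpha\le\min\{\alpha_H,\alpha_S\}$. If the $U^i$ are convex polyhedra, then $\alpha=-\infty$ when $\bar u$ is not stationary, and $\alpha\le\alpha_2$ when it is.*

*Proof.* The first claim follows from lemma 8. If $v\in\mathcal D$ and $\Upsilon_1(v)<0$, then $\Delta_H(sv)/s^2\to-\infty$ as $s\downarrow0$, so that $\alpha\le\alpha_H=-\infty$.

The last claim is proved as in [3, lemma 22]. For $v\in C(\bar u)$, let $v_k$ be the piece of $v$ on which $|v(a)|\le k$ and $\bar u(a)+v(a)/k\in U^i$. Since $U^i$ is a polyhedron, $v_k\to v$ in $L^2_{\mathcal F}$. By (13), $g(a)\cdot v(a)=0$ a.e., and so $\Upsilon_1(v_k)=0$. Apply (6) to $sv_k$, let $s\downarrow0$, and then let $k\to\infty$. □

### 4.2 Sufficient conditions

Our first theorem concerns controls that differ from $\bar u$ on a set of small measure. The sets $U^i$ need not be convex. When they are finite, this notion of proximity is that of $L^2$.

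**Theorem 10.** *Assume (H1)–(H3), and let the $U^i$ be arbitrary nonempty closed sets. Then*
$$
\lim_{\eta\downarrow0}\ \inf\Big\{\frac{\Delta(v)}{\|v\|_2^2}\ ;\ v\in\mathcal D,\ 0<\mu(v)\le\eta\Big\}=\min\{\alpha_H,\alpha_S\}.
$$

*Proof.* Lemma 8 gives the inequality $\le$. For any real $\lambda\le\min\{\alpha_H,\alpha_S\}$, lemma 3 shows that proposition 6 applies to $\Psi=\Delta$ on $\mathcal C=\mathcal D$. This gives the reverse inequality. □

**Theorem 11.** *Assume (H1)–(H3), and let the $U^i$ be convex polyhedra. If $\bar u$ is stationary, then*
$$
\alpha=\min\{\alpha_H,\alpha_S,\alpha_2\}.
$$
*In particular, a local solution is stationary and its three constants are nonnegative. A control has quadratic growth if and only if it is stationary and its three constants are positive.*

*Proof.* By proposition 9, it suffices to prove $\alpha\ge\lambda$ for each real $\lambda<\min\{\alpha_H,\alpha_S,\alpha_2\}$. We may suppose $\alpha<+\infty$. Take $v_n=\varepsilon_nw_n\in\mathcal D$ with $\|w_n\|_2=1$, $\varepsilon_n\downarrow0$ and $\varepsilon_n^{-2}\Delta(v_n)\to\alpha$, and pass to the subsequence of lemma 7.

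Fix $\delta>0$. By (7), lemma 7 and theorem 10, there is $M$ such that, writing $w_n':=w_n^{[M]}$, for all large $n$,

$$
\varepsilon_n^{-2}\Delta(v_n)\ge\varepsilon_n^{-2}\Delta(\varepsilon_nw_n')+\lambda\|w_n-w_n'\|_2^2-\delta. \tag{14}
$$

The $w_n'$ are uniformly bounded, so (6) gives

$$
\varepsilon_n^{-2}\Delta(\varepsilon_nw_n')=\varepsilon_n^{-1}\Upsilon_1(w_n')+\tfrac12\Upsilon_2(w_n')+o(1). \tag{15}
$$

By (14), the left hand side of (15) is bounded above. Also $w_n'(a)\in\mathcal T(a)$, and hence $g(a)\cdot w_n'(a)\ge0$. It follows that $g(a)\cdot w_n'(a)\to0$ in $L^1$, and a.e. along a subsequence.

Let $\hat w_n(a)$ be the projection of $w_n'(a)$ onto the cone $\mathcal T(a)\cap g(a)^\perp$. It is $\mathcal G_a$-measurable, so $\hat w_n\in C(\bar u)$. Almost everywhere, all limit points of the bounded sequence $w_n'(a)$ lie in this cone. Thus $\|w_n'-\hat w_n\|_2\to0$ by bounded convergence, and
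$$
\tfrac12\Upsilon_2(w_n')\ge\lambda\|w_n'\|_2^2+o(1).
$$
Insert this in (15) and (14). Since $\Upsilon_1(w_n')\ge0$ and $\|w_n'\|_2^2+\|w_n-w_n'\|_2^2=1$, we get $\alpha\ge\lambda-\delta$. □

**Remark 1.** The coalitions are explicit in the examples. Using the continuity of $\Delta$, we find the following.

(i) Under (5), $\alpha_S$ is the infimum over the joint deviations of the groups $I$ of controllers with $\bigcap_{i\in I}E_i\ne\{0\}$. If the $E_i$ are nonzero and meet pairwise only at $0$, it involves only $N$ problems with a single controller. Quadratic growth is then equivalent to person-by-person optimality with quadratic growth, together with $\alpha_H>0$ and $\alpha_2>0$. If every two of three controllers share a channel, but no channel is common to all, the groups to be tested are the pairs.

(ii) If $N=1$ and $\mathsf H_t=L^2([(t-\delta)^+,t];\mathbb R^d)$, then $\alpha_S$ is the infimum over the deviations supported in an interval of length $\delta$. By (8), $\alpha_S\ge\alpha_H-C\delta$.

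(iii) For deterministic controls, and in example 3, coalitions have measure zero. Hence $\alpha=\min\{\alpha_H,\alpha_2\}$ at stationary controls.

We can now tell which regular information structures allow local solutions that are not global.

**Corollary 12.** *Let $s^*:=\sup_{h\ne0}|S(h)|$. If $s^*=NT$, then under (H1) and (H2) every local solution is global. If $s^*<NT$ and (H3) holds, some problem satisfying (H1) and (H2) has a local solution with quadratic growth that is not global.*

*Proof.* Suppose $|S(h_n)|\to NT$, and let $\bar u$ be a local solution. For $v\in\mathcal D$, proposition 9 gives $\Delta(v\mathbf 1_{S(h_n)})\ge0$. By continuity, $\Delta(v)\ge0$.

If $s^*<NT$, take $U^i=[0,1]$, $dy=\sum_iu^i\,dt$, $y_0=0$ and $\ell=0$. Let $\phi$ be smooth with compact support, with $\phi(y)=y$ near $[0,s^*]$ and $\phi(NT)<0$. At $\bar u=0$ we have $\bar p=1$, $C(\bar u)=\{0\}$ and $\Delta_H(v)\ge\|v\|_2^2$ on $\mathcal D$. Moreover, $\Delta=\Delta_H$ for deviations carried by a coalition. By theorem 11, $\alpha\ge1$. Yet the control $(1,\dots,1)$ has negative cost. □

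For two controllers remembering scalar channels with correlation $\varrho$, we have $s^*=T$ if $|\varrho|<1$ and $s^*=2T$ if $|\varrho|=1$. In the problem built for $s^*=T$, the control $0$ is therefore a local solution for all $|\varrho|<1$, but not for $|\varrho|=1$. The constants $\alpha_H$ and $\alpha_2$ are the same in both cases, and $0$ is person-by-person optimal in both.

**Remark 2.** Formula (3) fails if the diffusion is controlled. Take deterministic controls with values in $[0,1]$, $dy=u\,dW$, $y_0=0$, $\ell=u$ and $\phi=-2y^2$. Then $J(u)=\int_0^T(u-2u^2)\,dt$. At $\bar u=0$ we have $\alpha_H=1$ and $\alpha_S=\alpha_2=+\infty$, whereas $\alpha=-1$. An extension would need at least the second adjoint process of Peng [14]. We leave it open.

### 4.3 On the Legendre property

A continuous quadratic form $Q$ is a *Legendre form* if it is sequentially weakly lower semicontinuous (w.l.s.c.) and if $v_n\rightharpoonup v$ and $Q(v_n)\to Q(v)$ imply $v_n\to v$. Theorem 11 does not use this property. When $\Upsilon_2$ has it, the usual weak compactness argument shows that $\alpha_2>0$ is equivalent to $\Upsilon_2>0$ on $C(\bar u)\setminus\{0\}$.

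Under (5), define
$$
\mathcal Z:=\Big\{(z_1,\dots,z_d)\in\mathcal V^d\ ;\ \sum_l\xi^lz_l^i=0\text{ for all }i\text{ and all }\xi\in E_i^\perp\Big\}.
$$

**Theorem 13.** *Assume (H1), (H2) and (5), and let $\lambda\in\mathbb R$. The form $\Upsilon_2-\lambda\|\cdot\|_2^2$ is w.l.s.c. on $\mathcal V$ if and only if*

$$
\mathbb E\int_0^TH_{uu}v^2\,dt\ge\lambda\|v\|_2^2\quad\text{for all bounded }v\in\mathcal V, \tag{16}
$$

$$
\sum_{l=1}^d\Upsilon_2(z_l)\ge\lambda\sum_{l=1}^d\|z_l\|_2^2\quad\text{for all }z\in\mathcal Z. \tag{17}
$$

*Proof.* See the appendix. □

**Theorem 14.** *Under (H1), (H2) and (5), $\Upsilon_2$ is a Legendre form on $\mathcal V$ if and only if (16) and (17) hold for some $\lambda>0$.*

*Proof.* If $\Upsilon_2-\lambda\|\cdot\|_2^2$ is w.l.s.c. for some $\lambda>0$, then $\Upsilon_2$ is clearly a Legendre form. Otherwise, a diagonal argument in the separable space $\mathcal V$ gives unit vectors $v_n\rightharpoonup0$ with $\limsup_n\Upsilon_2(v_n)\le0$, which is impossible for a Legendre form. Now apply theorem 13. □

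For a single controller with $E_1\ne\{0\}$, condition (17) with $\lambda>0$ says that $\Upsilon_2$ is coercive on all of $\mathcal V$. Thus, when only the drift is controlled, the Legendre assumption of [3, proposition 25] amounts to coercivity on the whole space.

For teams the condition is weaker. Suppose $E_i=\mathbb R\xi_i$ with $|\xi_i|=1$. Write $\Upsilon_2(\cdot,\cdot)$ for the associated bilinear form, and identify $v^i$ with a deviation of controller $i$ alone. Then (17) reads
$$
\sum_{i,j}(\xi_i\cdot\xi_j)\,\Upsilon_2(v^i,v^j)\ge\lambda\|v\|_2^2\quad\text{for all }v\in\mathcal V .
$$
The same entrywise product of a Hessian with a correlation matrix governs the Gaussian inequalities of Mossel and Neeman [12] and Ledoux [9], which suggested this condition.

## 5 Optimality conditions: The case of observations of the state

We now let the observation be
$$
dY=c(t,y)\,dt+dW,
$$
so that a controller can influence what the others see. Unobserved state noise corresponds to coordinates of $Y$ that no decision uses. We assume:

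**(H4) [Bounded data]** The maps $f,\sigma,c,\ell,\phi$ are measurable as in section 2 and $C^3$ in $(y,u)$. They and their derivatives up to order three are bounded. The maps $\sigma$ and $c$ do not depend on $u$, and the $U^i$ are compact.

We use the reference probability formulation, as in [5, 18]. The set $\mathcal U$ is unchanged. For $u\in\mathcal U$, let $y_u$ solve
$$
dy=(f-\sigma c)(t,y,u)\,dt+\sigma(t,y)\,dY,\qquad y(0)=y_0 .
$$
Let $L_u$ be the stochastic exponential of $\int c(t,y_u)\cdot dY$, and put $\mathbb P_u:=L_u(T)\mathbb Q$. Under $\mathbb P_u$, the state solves (1), driven by the Brownian motion $Y-\int c(t,y_u)\,dt$. The cost $J(u)$ is (2), with the expectation taken under $\mathbb P_u$.

Fix $\bar u\in\mathcal U$ and use section 2 with $b(t):=c(t,\bar y(t))$, so that all norms refer to $\mathbb P=\mathbb P_{\bar u}$. Set $\beta(t,y):=c(t,y)-b(t)$ and $z:=\log(L_u/L_{\bar u})$. Then

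$$
dy=(f-\sigma\beta)\,dt+\sigma\,dW,\qquad dz=-\tfrac12|\beta|^2dt+\beta\cdot dW,\qquad z(0)=0, \tag{18}
$$

$$
J(u)=\mathbb E\Big(\int_0^Te^{z(t)}\ell(t,y(t),u(t))\,dt+e^{z(T)}\phi(y(T))\Big). \tag{19}
$$

Define stationarity, $\alpha_H$ and $\alpha_2$ from (18)–(19), along the trajectory $(\bar y,0,\bar u)$. Define $\alpha$ and $\alpha_S$ from $J$ as before.

**Theorem 15.** *Under (H3) and (H4), the conclusion of theorem 10 holds for this problem. If the $U^i$ are convex polyhedra, so do the conclusions of theorem 11.*

*Proof.* For $R\ge1$, choose a smooth function $\psi_R$, bounded together with its derivatives, such that $0\le\psi_R(z)\le e^z$ and $\psi_R(z)=e^z$ for $z\le R$. Let $J_R$ be (19) with $\psi_R$ in place of the exponential. The dynamics (18) and the cost $J_R$ satisfy (H1) and (H2). Since $z=0$ along $\bar u$, we have $J_R(\bar u)=J(\bar u)$, and the forms $\Delta_H,\Upsilon_1,\Upsilon_2$ do not depend on $R$.

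The process $\Theta:=e^z$ satisfies $d\Theta=\Theta\beta\cdot dW$, and
$$
\Theta^2|\beta|^2\le C(\Theta-1)^2+C|y_u-\bar y|^2 .
$$
Gronwall's lemma gives $\sup_t\mathbb E(\Theta(t)-1)^2\le C\|u-\bar u\|_2^2$. On $\{\Theta>e^R\}$ we have $\Theta\le4e^{-R}(\Theta-1)^2$. Therefore
$$
|J(u)-J_R(u)|\le Ce^{-R}\|u-\bar u\|_2^2\quad\text{for all }u\in\mathcal U,
$$
with $C$ independent of $R$. Thus $\alpha$, $\alpha_S$ and the limit in theorem 10 change by at most $Ce^{-R}$ when $J$ is replaced by $J_R$. Apply proposition 9 and theorems 10 and 11 to $J_R$, and let $R\to\infty$. □

## 6 Appendix

### 6.1 Regularity of the examples

**Proof of lemma 1.** *Example 1.* We have $\mathsf H_a=\{h\,;\,h(s)\in E_a(s)\text{ a.e.}\}$, where $E_a(s):=\operatorname{span}\{\xi_l\,;\,s\in I_{a,l}\}$.

The images of the measure on $\mathbb A$ under the endpoint maps add up to a finite measure on $[0,T]$. Choose a finite grid whose open cells all have mass at most $\varepsilon$. Say that a cell $I$ *cuts* $a$ if it contains an endpoint of some $I_{a,l}$. Each cell cuts a set of decisions of measure at most $\varepsilon$.

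Let $\hat E_a(I)$ be $\mathbb R^d$ if $I$ cuts $a$, and the constant value of $E_a$ on $I$ otherwise. Partition $\mathbb A$ according to the finitely many possible maps $\hat E_a$. For $a\in A_j$, let $\mathsf K_j$ consist of the functions with values in $\hat E_a(I)$ on each cell $I$.

All the projections involved act by pointwise multiplication by matrices from a finite set, which gives (H3)(i). If $B$ is linked, there are a cell $I$ and a vector $\xi\ne0$ belonging to $\hat E_a(I)$ for all $a\in\bigcup_{j\in B}A_j$. Each such $a$ is either cut by $I$ or in $S(\xi\mathbf 1_I)$. This gives (H3)(ii).

*Example 2.* Let the $\mathsf K_j$ be the values of $\mathsf H_a$. By compactness, the spaces indexed by a linked set have a common nonzero vector.

*Example 3.* The functions $s\mapsto\mathsf B^\top e^{-s\mathsf A^\top}x$ form a finite dimensional space $\mathsf F$ of analytic functions, and $\mathsf H_{t,i}\subseteq\mathbf 1_{[0,t]}\mathsf F$. Take a grid $(t_j)$ of mesh at most $\varepsilon/(2N)$, group the decisions by cells, and set
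$$
\mathsf K_j:=\mathbf 1_{[0,t_{j-1}]}\mathsf F\oplus L^2([t_{j-1},t_j];\mathbb R^d).
$$
Condition (H3)(i) holds because $\mathsf H_a$ is finite dimensional. If $j'\ge j+2$, analyticity gives $\mathsf K_j\cap\mathsf K_{j'}=\{0\}$, and $\Pi_{\mathsf K_j}\Pi_{\mathsf K_{j'}}$ has finite rank. Hence $\|\Pi_{\mathsf K_j}+\Pi_{\mathsf K_{j'}}\|<2$. So a linked set is contained in some $\{j,j+1\}$, and the corresponding decisions have measure at most $\varepsilon$. □

### 6.2 Technical estimates for the cost

We use the following standard estimate, obtained from the Burkholder–Davis–Gundy inequality on short intervals. Suppose that $dx=F\,dt+G\,dW$, $x(0)=0$, $|F|\le C|x|+F_0$ and $|G|\le C|x|+G_0$. Then, for $k=1,2$,

$$
\mathbb E\sup_t|x|^k\le C'\,\mathbb E\Big[\Big(\int_0^TF_0\,dt\Big)^k+\Big(\int_0^TG_0^2\,dt\Big)^{k/2}\Big]. \tag{20}
$$

**Proof of lemma 3.** *Proof of (7).* The difference $\delta_v:=y_{\bar u+v}-\bar y$ solves a linear SDE with bounded adapted coefficients, in which $v$ enters only the drift. Let $\Phi_v$ be its fundamental matrix, and set
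$$
\Xi_v(s):=\sup_{t\ge s}|\Phi_v(t)\Phi_v(s)^{-1}|,\qquad X_v:=\int_0^T\Xi_v(s)|v(s)|\,ds .
$$
Then $\Xi_v\ge1$ and $\mathbb E(\Xi_v(s)^4\mid\mathcal F_s)\le C$. By variation of constants, $\sup_t|\delta_v|\le CX_v$. Two applications of the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathbb E(X_vX_w)&\le\mathcal I(v,w)^{1/2}\Big(\iint\mathbb E\big[\Xi_v(s)^2|v(s)|\;\Xi_w(t)^2|w(t)|\big]\,ds\,dt\Big)^{1/2}\\
&\le C\big(\mathcal I(v,w)\|v\|_2\|w\|_2\big)^{1/2}.
\end{aligned} \tag{21}
$$

The same bound holds for $\mathbb E\int_0^T|v||w|\,dt$.

Put $x:=\delta_{v+w}-\delta_v-\delta_w$. For a map $\psi$ with bounded second derivatives,
$$
|\psi(\zeta+\zeta_1+\zeta_2)-\psi(\zeta+\zeta_1)-\psi(\zeta+\zeta_2)+\psi(\zeta)|\le C|\zeta_1||\zeta_2|.
$$
Hence (20) applies to $x$ with $F_0=C(|\delta_v|+|v|)(|\delta_w|+|w|)$ and $G_0=C|\delta_v||\delta_w|$. It gives

$$
\mathbb E\sup_t|x|\le C\,\mathbb E\Big(X_vX_w+\int_0^T|v||w|\,dt\Big). \tag{22}
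$$

Apply the same pointwise inequality to $\ell$ and $\phi$. If these maps are Lipschitz, replacing $\delta_{v+w}$ by $\delta_v+\delta_w$ in the cost produces an error of at most $C\,\mathbb E\sup_t|x|$. If the dynamics are affine, then $x=0$. In both cases the left hand side of (7) is bounded by a multiple of the right hand side of (22), and (21) concludes.

*Proof of (8).* For $\psi=f,\ell$, write $\delta\psi:=\psi(t,\bar y,\bar u+v)-\psi(t,\bar y,\bar u)$. Let $\tilde y$ solve
$$
d\tilde y=(f_y\tilde y+\delta f)\,dt+\sigma_y\tilde y\,dW,\qquad\tilde y(0)=0 .
$$
By (20), $\mathbb E\sup_t|\delta_v|^2\le C\|v\|_{2,1}^2$. The process $\delta_v-\tilde y$ satisfies the assumptions of (20) with $F_0=C|\delta_v|(|\delta_v|+|v|)$ and $G_0=C|\delta_v|^2$. So $\mathbb E\sup_t|\delta_v-\tilde y|\le C\|v\|_{2,1}^2$. For affine dynamics, $\delta_v=\tilde y$. Under either alternative of (H2), a Taylor expansion in the state gives
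$$
\Delta(v)=\mathbb E\Big(\int_0^T(\delta\ell+\ell_y\tilde y)\,dt+\phi_y\tilde y(T)\Big)+O(\|v\|_{2,1}^2).
$$
By Itô's formula for $\bar p\cdot\tilde y$, the expectation equals $\mathbb E\int_0^T(\delta\ell+\bar p\cdot\delta f)\,dt=\Delta_H(v)$. □

### 6.3 Weak lower semicontinuity

**Proof of theorem 13.** Set $Q:=\Upsilon_2-\lambda\|\cdot\|_2^2$. This form is w.l.s.c. if and only if $\liminf_nQ(v_n)\ge0$ whenever $v_n\rightharpoonup0$.

We have $y_1(t)=\Phi(t)\int_0^t\Phi(s)^{-1}f_uv\,ds$, where $\sup_t|\Phi(t)^{\pm1}|$ has moments of all orders. By Fubini's theorem,

$$
Q(v)=\mathbb E_{\mathbb Q}\,\Gamma(Y;v),\qquad
\Gamma(\omega;x):=\int_0^TR(t,\omega)x(t)\cdot x(t)\,dt+\iint K(s,t,\omega)x(s)\cdot x(t)\,ds\,dt. \tag{23}
$$

Here $R(t):=L(t)(H_{uu}(t)-\lambda\,\mathrm{Id})$. Both $R$ and $K$ are in $L^{3/2}$ for the product of the Lebesgue measure and $\mathbb Q$. Formula (23) holds for bounded $v$, and by truncation for $v\in L^6(dt\otimes\mathbb Q)$.

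*Necessity.* Multiply a bounded $v\in\mathcal V$ by the Rademacher functions of time. The resulting sequence is weakly null, its $R$ term is constant, and its $K$ term tends to zero. This gives (16).

By density, it suffices to prove (17) for bounded $z\in\mathcal Z$ vanishing on some interval $[0,s]$, $s>0$. Take an orthonormal sequence $(e_n)$ in $L^2(0,s)$ and set
$$
\zeta_n:=\int_0^se_n\,dY,\qquad v_n:=\sum_l\zeta_n^lz_l .
$$
The component $v_n^i$ involves only the projection of $\zeta_n$ on $E_i$, so $v_n\in\mathcal V$. Weakly in every $L^p(\mathbb Q)$, $p<\infty$, we have $\zeta_n^l\rightharpoonup0$ and $\zeta_n^l\zeta_n^{l'}\rightharpoonup\mathbf 1_{\{l=l'\}}$. Hence $v_n\rightharpoonup0$ and $Q(v_n)\to\sum_lQ(z_l)$. This gives (17).

*Sufficiency.* Let $v_n\rightharpoonup0$ in $\mathcal V$. We may suppose that $Q(v_n)$ converges.

*Step 1: reduction to uniformly bounded sequences.* Apply (7) and (8) to small multiples of bounded processes, and use (6), (16) and density. This shows that $Q$ satisfies (a) and (b) of proposition 6 on $\mathcal V$, with constant $0$ in place of $\lambda$. If $v$ is carried by a coalition, some unit vector $\xi$ lies in $E_i$ for every controller involved. Then $(\xi^lv)_l\in\mathcal Z$, and (17) gives (c).

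By proposition 6 and lemma 7, for each $\delta>0$ and all large $M$ we have, along a subsequence,
$$
Q(v_n)\ge Q(v_n^{[M]})-\delta,\qquad v_n^{[M]}\rightharpoonup w,\qquad|Q(w)|\le\delta .
$$
Moreover $Q(v_n^{[M]})=Q(v_n^{[M]}-w)+Q(w)+o(1)$. It therefore suffices to treat sequences with $\|v_n\|_\infty\le1$. These converge to zero weakly-* in $L^\infty$.

*Step 2: freezing the information on a grid.* Divide $[0,T]$ into $\nu\ge2$ equal cells, and let $\underline t$ be the left endpoint of the cell containing $t$. We write $o_\nu(1)$ for quantities that tend to zero as $\nu\to\infty$, uniformly over $v\in\mathcal V$ with $\|v\|_\infty\le1$. Set
$$
v^-(t):=\mathbb E_{\mathbb Q}(v(t)\mid\mathcal F_{\underline t}),\qquad v^+:=v-v^- .
$$
Both belong to $\mathcal V$. Expand $Q(v^-+v^+)$ using (23).

The $R$ term of $v^+$ is nonnegative by (16). In the mixed $R$ term we may replace $R(t)$ by $R(t)-\mathbb E_{\mathbb Q}(R(t)\mid\mathcal F_{\underline t})$, which tends to zero in $L^1$. For bounded deterministic $\varphi$, orthogonality between cells gives $\mathbb E_{\mathbb Q}|\int\varphi v^+dt|^2=O(1/\nu)$. Approximating $K$ in $L^1$ by finite sums of bounded product functions, we see that all the $K$ terms containing $v^+$ are $o_\nu(1)$. Thus

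$$
Q(v)\ge Q(v^-)-o_\nu(1). \tag{24}
$$

*Step 3: decoupling the control from the data.* Denote piecewise linear interpolation on the grid by a hat. On an auxiliary space, with expectation $\mathrm E$, take independent Brownian motions $Y_0,Y_1,Y_2$. Put $\tau:=1/\nu$ and
$$
G:=\sqrt{1-\tau}\,\hat Y_0,\qquad X:=G+\sqrt\tau\,\hat Y_1+(Y_1-\hat Y_1),\qquad X':=G+\sqrt\tau\,\hat Y_2+(Y_2-\hat Y_2).
$$
Both $X$ and $X'$ are Brownian motions, and $\sup_t|X-X'|\to0$ in probability as $\nu\to\infty$. Approximate the $L^1$-valued integrable map $\omega\mapsto(R,K)$ by bounded continuous maps. This gives

$$
Q(v^-)=\mathrm E\,\Gamma\big(X';v^-(X)\big)+o_\nu(1), \tag{25}
$$

where $v^-(X)$ is the process $v^-$ evaluated at the path $X$.

Let $(\chi_k)$ be an orthonormal basis of the scalar square integrable processes that are predictable for $Y_1$. The variables $\zeta_{k,l}:=\int\chi_k\,dY_1^l$, together with the constant $1$, form an orthonormal basis of $L^2(\sigma(Y_1))$. Expanding conditionally on $G$,
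$$
v^-(t,X)=c_0(t,G)+\sum_{k,l}c_{k,l}(t,G)\,\zeta_{k,l},\qquad|c_0|^2+\sum_{k,l}|c_{k,l}|^2\le1 .
$$
The $i$th component of the left hand side depends only on the projections of $G$ and $Y_1$ on $E_i$, up to time $\underline t$. So the coefficients $c_0^i$ and $c_{k,l}^i$ depend only on that projection of $G$. Also, by martingale representation, $\sum_l\xi^lc_{k,l}^i=0$ for all $\xi\in E_i^\perp$. Since $Y_1$ is independent of $(G,X')$, Parseval's identity gives

$$
\mathrm E\,\Gamma\big(X';v^-(X)\big)=\mathrm E\,\Gamma(X';c_0)+\sum_k\sum_l\mathrm E\,\Gamma(X';c_{k,l}). \tag{26}
$$

A covariance computation shows that $G':=G-(1-\tau)\widehat{X'}$ is independent of $X'$. Freeze $G'$ and regard the coefficients as functions of $X'$. They are bounded, $c_0$ belongs to $\mathcal V$, and each $(c_{k,l})_l$ belongs to $\mathcal Z$. By (17), each inner sum in (26) is nonnegative. By (16), so is the $R$ term of $c_0$. Combining this with (24) and (25),

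$$
Q(v)\ge\mathrm E\iint K(s,t,X')\,c_0(s,G)\cdot c_0(t,G)\,ds\,dt-o_\nu(1). \tag{27}
$$

*Step 4: passage to the limit.* Fix $\nu$ and take $v=v_n$. The conditional law of $X$ given $G=\omega_0$ differs from Wiener measure only in the law of the grid increments, which remains a nondegenerate Gaussian. It therefore has a density $\psi_{\omega_0}$, and
$$
c_0(t,\omega_0)=\mathbb E_{\mathbb Q}\big(v_n^-(t)\,\psi_{\omega_0}\big).
$$
Since $v_n^-\to0$ weakly-*, we get $c_0(\cdot,\omega_0)\to0$ weakly-* in $L^\infty(0,T)$ for each $\omega_0$. By dominated convergence, the expectation in (27) tends to zero as $n\to\infty$. Hence $\lim_nQ(v_n)\ge-o_\nu(1)$, and we let $\nu\to\infty$. □
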